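# A Short Proof of Corrected Limit Theorems for Generalized Functional Linear Models with Single-Index Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Wang and Carroll (2010) state that their local quasi-likelihood estimator is asymptotically normal without undersmoothing, and that estimating the principal components adds a term to its covariance. We give a short, self-contained proof of a corrected form of this result. Correction is unavoidable: the printed covariance contains the wrong matrix, and centering the estimated link can bias one coordinate at order $h^2$. The proof conditions on the index values and uses one local estimating equation to turn each remainder into a product of small errors. It covers the full original bandwidth range and any consistent starting value. We assume identifiability, finite moments, a Lipschitz kernel and smoothness near the true parameter, and we confine the local fits to a fixed box.

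**Keywords**

Asymptotic normality; Functional principal components; Minimum average variance estimation; Quasi-likelihood; Single-index models

## 1 Introduction

This paper concerns regression of a scalar on a random curve whose effect is modified by other covariates. Li, Wang and Carroll (2010), hereafter LWC, describe the modification by a single index and fit it by minimum average variance estimation (MAVE; Xia et al., 2002). Their main result is their Theorem 4, whose fixed-basis version is their Theorem 2. It gives a root-$n$ normal limit with covariance $\mathcal A^-(\mathcal B+\mathcal B_1)\mathcal A^-$, where $\mathcal B_1$ is the cost of estimating the basis.

LWC analyze their iteration in the manner of Xia and Härdle (2006), and import limit theory from Zhang and Chen (2007) and Hall and Hosseini-Nasab (2006). Their online supplement was not available to us. The usual MAVE argument, written out for example by Kong and Xia (2008), derives uniform expansions of the local intercepts and slopes, substitutes them into the parametric update, and analyzes the resulting multiple sums.

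Our proof of the root-$n$ limit needs only size bounds on the local fits. Given the index values, the kernel weights are constants and each window is a sum of independent terms. The equation for the local intercept then cancels the first-order effect of the local fit. What remains has average size $h^3+(nh^2)^{-1}$, which is $o(n^{-1/2})$ exactly in LWC's bandwidth range. No U-statistics, expansion of the slopes, trimming or lower bound on the index density is needed. One calculation handles both fixed and estimated bases.

The ingredients have precedents:

- The cancellation is the orthogonality principle of Severini and Wong (1992) and Newey (1994).
- The population profile and the contraction argument appear in the MAVE work above.
- Counting points in cells goes back to Stone (1977) and Devroye and Wagner (1980).
- Xu et al. (2026) condition on the indices when studying a different estimator.
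- The eigenfunction linearization is classical (Dauxois et al., 1982). Li, Hoch and Kosorok (2025) obtain the resulting influence function in linear regression.

The theorem exactly as printed is false, as Section 5 shows. We prove a corrected statement, under conditions on identifiability, moments and smoothness that are not all implied by LWC's list. Section 3.2 records the differences.

Section 2 gives the model. Sections 3 and 4 treat fixed and estimated bases, Section 5 gives the counterexamples, and Section 6 concludes. All proofs are in the Appendix and use no result of LWC.

## 2 Model and Data Structure

Let $(Y_i,X_i,Z_i)$, $i\le n$, be independent copies of $(Y,X,Z)$. The curve $X$ is a mean-zero element of $L^2(\mathcal T)$, with $\mathcal T$ a compact interval. Its scores on orthonormal functions $\psi_1,\dots,\psi_p$ form the vector $\xi$. Let $Z_1\in\mathbb R^d$ be a subvector of $Z$, and put $\mathcal U=\theta_0^TZ_1$. For known $g$ and $V$, with $\mu=g^{-1}$,

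$$
\begin{gathered}
E(Y\mid X,Z)=\mu(\eta),\qquad \operatorname{var}(Y\mid X,Z)=\sigma_Y^2V\{\mu(\eta)\},\\
\eta=\gamma^T\xi+\beta_0^TZ,\qquad \gamma=\alpha_{10}+S_0(\mathcal U)\alpha_{20}.
\end{gathered}\tag{1}
$$

The parameter $\Theta=(\alpha_1,\alpha_2,\beta,\theta)$ satisfies $|\alpha_2|=|\theta|=1$, and $ES_0(\mathcal U)=0$. Tuples denote stacked column vectors, and $x^{\otimes2}=xx^T$. The arbitrary signs of $\alpha_2$, $\theta$ and estimated eigenfunctions are aligned with the truth.

Let $\partial Q(w,y)/\partial w=(y-w)/V(w)$ and $\rho_k=(\mu')^k/V(\mu)$. Define

$$q(x,y)=\partial_xQ\{\mu(x),y\}=\{y-\mu(x)\}\rho_1(x),\qquad \epsilon=q(\eta,Y).$$

Primes on $q$ denote derivatives in $x$. Given $(X,Z)$, the variables $\epsilon$, $\epsilon^2$ and $q'(\eta,Y)$ have means $0$, $\sigma_Y^2\rho_2(\eta)$ and $-\rho_2(\eta)$.

## 3 Model Estimation With Fixed Basis Functions

### 3.1 Local Quasi-likelihood Estimation

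Put $Z_{ij}=Z_{i1}-Z_{j1}$. In this section $\hat\xi_i=\xi_i$. LWC's criterion, which with this sign of $Q$ is to be maximized, is

$$
\mathcal Q=\frac1n\sum_{j=1}^n\sum_{i=1}^n w_{ij}\,Q\big[\mu\{\alpha_1^T\hat\xi_i+(a_j+b_j\theta^TZ_{ij})\alpha_2^T\hat\xi_i+\beta^TZ_i\},Y_i\big],\qquad \sum_iw_{ij}=1 .
$$

A sparse window need not have a finite maximizer, for instance when $Y$ is binary. We therefore require

$$|a_j+\alpha_2^T\alpha_1|\le M,\qquad |b_j|\le M,\tag{2}$$

where $M$ is any constant exceeding $|S_0+\alpha_{20}^T\alpha_{10}|$ and $|S_0'|$ on the support of $\mathcal U$. Both $\mathcal Q$ and (2) are unchanged by a *shift*, which adds $t\alpha_2$ to $\alpha_1$ and subtracts $t$ from every $a_j$.

**Stage 1 (Initial estimator).** Take $w_{ij}\propto H(Z_{ij}/h_1)$ for a $d$-variate kernel $H$. Maximize $\mathcal Q$ subject to (2), with $\Theta$ in a compact set containing $\Theta_0$.

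**Stage 2 (Refined estimator).** Repeat the following sweep.

1. At the current $\Theta$, take $w_{ij}\propto K(\theta^TZ_{ij}/h)$ and maximize over each $(a_j,b_j)$ subject to (2).
2. With the weights and local fits frozen, take one Newton step in $\Theta$, keeping the increment of $\theta$ orthogonal to $\theta$.
3. Shift so that $\bar a=n^{-1}\sum_j a_j$ is zero, and normalize $\alpha_2$ and $\theta$.

Stop after $t_n$ sweeps, where $t_n/\log n\to\infty$, or take any limit point of the iterates. Then refit locally, also in a window centered at a given point $u$, with intercept $a(u)$. A final shift gives $\hat\Theta$ and $\hat S(u)=a(u)-\bar a$.

### 3.2 Asymptotic Theory

Let $\zeta_0=\alpha_{20}^T\xi$ and $D=(\xi,\ S_0(\mathcal U)\xi,\ Z,\ S_0'(\mathcal U)\zeta_0Z_1)$. Define

$$
v(u)=E\{\rho_2(\eta)\zeta_0^2\mid\mathcal U=u\},\qquad P(u)=\frac{E\{\rho_2(\eta)\zeta_0D\mid\mathcal U=u\}}{v(u)},\qquad \tilde D=D-\zeta_0P(\mathcal U),
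$$

$$\mathcal A=E\{\rho_2(\eta)\tilde D^{\otimes2}\},\qquad \mathcal B=E(\epsilon^2\tilde D^{\otimes2}).$$

By construction,

$$E\{\rho_2(\eta)\zeta_0\tilde D\mid\mathcal U\}=0.\tag{3}$$

The vectors $\mathbf n_1=(\alpha_{20},0,0,0)$, $\mathbf n_2=(0,\alpha_{20},0,0)$ and $\mathbf n_3=(0,0,0,\theta_0)$ are orthogonal to $\tilde D$. A superscript minus denotes the Moore–Penrose inverse.

For general $\Theta$, put $\zeta=\alpha_2^T\xi$, $T=(\xi,Z,\zeta Z_1)$, and

$$F(a)=q(\alpha_1^T\xi+a\zeta+\beta^TZ,Y)\,T,\qquad \bar F(a,u;\Theta)=E\{F(a)\mid\theta^TZ_1=u\}.$$

Conditioning on an index refers to a fixed family of conditional laws of $(X,Z)$, defined at every point of the support.

**Assumption (A)**

**(A1)** $Z_1$ has a density with compact support. For $\theta$ near $\theta_0$, the density $f_\theta$ of $\theta^TZ_1$ is Lipschitz on the convex hull $I_\theta$ of its support, uniformly in $\theta$.

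**(A2)** $g'''$, $V''$ and $S_0''$ are continuous, and $\rho_2>0$. The vectors $\xi$ and $Z$ have moments of all orders. For each $C$, so does the supremum of $(|q|+|q'|+|q''|)(x,Y)$ over $|x|\le C(1+|\xi|+|Z|)$.

**(A3)** For $\Theta$ near $\Theta_0$, $\bar F$ extends to a twice continuously differentiable function of $(a,u,\Theta)$.

**(A4)** $K$ is a symmetric Lipschitz density on $\mathbb R$, vanishing outside $[-1,1]$, with $K(0)>0$. Also $h\asymp n^{-\lambda}$ with $1/6<\lambda<1/4$.

**(A5)** $v$ is bounded away from zero, $\operatorname{pr}\{S_0'(\mathcal U)\ne0\}>0$, and $\mathbf n_1,\mathbf n_2,\mathbf n_3$ span the null space of $\mathcal A$.

**Assumption (B)**, used only for Stage 1

$H$ is a symmetric, compactly supported Lipschitz density with $H(0)>0$, and $h_1\asymp n^{-\lambda_1}$ with $0<\lambda_1<1/(d+2)$. The supremum condition in (A2) also holds for $|\rho_1|^{\pm1}$ and $\rho_2^{\pm1}$. If $Z_2$ collects the nonconstant components of $Z$ outside $Z_1$, then $\operatorname{cov}\{(\xi,Z_2)\mid Z_1\}$ is almost surely nonsingular.

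**THEOREM 1** *(Initial estimator) Under (A) and (B), the Stage 1 estimator converges in probability to $\Theta_0$, up to a shift.*

**THEOREM 2** *(Refined estimator) Assume (A), and start Stage 2 from any estimator that is consistent up to a shift. Put $\Delta_n=\alpha_{20}^T(\hat\alpha_1-\alpha_{10})$. Then:*

*(i)* $\sqrt n(\hat\Theta-\Theta_0-\Delta_n\mathbf n_1)\to\text{Normal}(0,\mathcal A^-\mathcal B\mathcal A^-)$.

*(ii) If $u$ is interior to $I_{\theta_0}$ and $f_{\theta_0}(u)>0$, then, with $S_h(u)=\int K(t)S_0(u+ht)\,dt$,*

$$\sqrt{nh}\,\{\hat S(u)+\Delta_n-S_h(u)\}\to\text{Normal}\Big\{0,\ \frac{\sigma_Y^2\int K^2}{v(u)f_{\theta_0}(u)}\Big\}.$$

*(iii)* $\Delta_n=\tfrac12h^2\sigma_K^2\,ES_0''(\mathcal U)+o_p(h^2)$, *where* $\sigma_K^2=\int t^2K(t)\,dt$.

**Remarks:**

1. The term $\Delta_n$ affects only the component of $\hat\alpha_1$ along $\alpha_{20}$. The rest of $\hat\alpha_1$, and all of $\hat\alpha_2$, $\hat\beta$ and $\hat\theta$, are jointly root-$n$ normal without undersmoothing.
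2. In (ii), $S_h(u)$ can be replaced by LWC's centering $S_0(u)+h^2\sigma_K^2S_0''(u)/2$ if $\lambda\ge1/5$, or if $S_0''$ is Lipschitz near $u$.
3. Every consistent fixed point of the sweep is covered, because it can serve as the start. This includes consistent converged values obtained by full maximization in step 2.
4. Relative to LWC, we add (A5), the moments in (A2), the regularity of $K$ and the box (2). Some identifiability condition is necessary, since $S_0\equiv0$ leaves $\theta_0$ undetermined. Conditions (A1) and (A3) replace their (C1.1) and (C3.2). They require fewer derivatives of the density and of the conditional information, but apply throughout a neighborhood of $\Theta_0$.
5. Theorem 1 serves to supply a start. It is narrower than LWC's separate consistency claims, which assert almost sure convergence for more general bandwidths.

## 4 Estimation With Principal Components

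Now let $(\omega_k,\psi_k)$ be the eigenpairs of the covariance operator $R$ of $X$. Each curve is observed with additive error at $m$ times. Let $\tilde X_i$ be its local linear smooth, with kernel $K$ and bandwidth $h_X$. Let $(\hat\omega_k,\hat\psi_k)$ be the eigenpairs of $\tilde R=n^{-1}\sum_i\tilde X_i\otimes\tilde X_i$, and use $\hat\xi_{ik}=\langle\tilde X_i,\hat\psi_k\rangle$ in $\mathcal Q$.

**Assumption (C)**

**(C1)** $\omega_1>\dots>\omega_p>\omega_{p+1}\ge0$. The measurement errors and $\sup_t|X^{(k)}(t)|$, $k\le2$, have moments of all orders.

**(C2)** The times are i.i.d. with a density bounded above and away from zero on $\mathcal T$. The errors are i.i.d. with mean zero. The times, the errors and the triples $(Y_i,X_i,Z_i)$ are mutually independent.

**(C3)** For some $\kappa>5/4$, $\liminf m/n^\kappa>0$ and $h_X\asymp n^{-\kappa/5}$.

These are LWC's dense-design conditions, with moments of all orders, an exact order for $h_X$, and independence of the errors from $Y$ made explicit.

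Let $L_k$ be the bounded operator that inverts $\omega_k-R$ on $\psi_k^\perp$ and annihilates $\psi_k$. Define

$$J_k=E\{\rho_2(\eta)\gamma_k\tilde D\,X\},\qquad \Upsilon=-\sum_{k=1}^p\xi_k\langle J_k,L_kX\rangle,\qquad \mathcal B_1=\operatorname{cov}(\Upsilon).$$

Here $J_k$ is a vector of functions and the inner product acts componentwise. Since $E(\xi_kX)=\omega_k\psi_k$, we have $E\Upsilon=0$.

**THEOREM 3** *Assume (A) and (C), use the estimated scores, and start Stage 2 from any estimator that is consistent up to a shift. Then*

$$\sqrt n(\hat\Theta-\Theta_0-\Delta_n\mathbf n_1)\to\text{Normal}\{0,\mathcal A^-(\mathcal B+\mathcal B_1)\mathcal A^-\},$$

*and parts (ii) and (iii) of Theorem 2 hold unchanged. If (B) also holds, Stage 1 provides such a start.*

**Remark:** Our $\mathcal B$ is LWC's. Step 4 in the proof of Lemma 5 shows that $\mathcal B_1$ is the covariance of the limit law of their $\sqrt n\,\mathcal N_{1,n}$.

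## 5 Why the Printed Statement Needs Correction

LWC's statement omits $\Delta_n$, and their Appendix defines $\mathcal A$ as $E\{\mathcal V_3(Z_1;\theta_0)\}$. Their $\mathcal V_3(z;\theta_0)$ is the mean of $\rho_2(\eta)\{D-\zeta_0(0,0,0,S_0'(\mathcal U)z)\}^{\otimes2}$ given $\mathcal U=\theta_0^Tz$. By (3), their matrix therefore equals

$$\mathcal V=\mathcal A+E\{v(\mathcal U)\mathbf k^{\otimes2}\},\qquad \mathbf k=P(\mathcal U)-(0,0,0,S_0'(\mathcal U)Z_1).\tag{4}$$

This is the limiting negative Hessian in step 2 of the sweep, and its use in the covariance may be a misprint. A square on $\zeta_0$ is also missing from their variance for $\hat S$.

In both examples below, $p=1$, $X=\xi\psi_1$, $g$ is the identity, $V=1$ and $Z=Z_1$. The score, the regression error and $Z$ are independent, and the first two are standard normal. All relevant conditional moments are polynomials, and (A) holds.

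**Example 1 (The bias).** Let $Z$ be uniform on $[-1,1]$ and $S_0(u)=u^2-1/3$. Theorem 2(iii) gives $\hat\alpha_1-\alpha_{10}=\sigma_K^2h^2\{1+o_p(1)\}$. Hence $\sqrt n(\hat\alpha_1-\alpha_{10})$ diverges for every permitted bandwidth.

The box (2) is not responsible. Here the local criteria are concave, and the proof of Lemma 4 puts all their maximizers in its interior with probability tending to one.

**Example 2 (The covariance).** Let $Z$ be uniform on the unit ball of $\mathbb R^3$ and $S_0(u)=u$. The $\theta$-block of both $\mathcal A$ and $\mathcal B$ is $(I-\theta_0\theta_0^T)/5$. That of $\mathcal V$ is twice as large, and the cross-blocks involving $\theta$ vanish.

The limiting covariance of $\hat\theta$ is thus $5(I-\theta_0\theta_0^T)$. The printed formula gives a quarter of this, which is below the information bound even for known $S_0$.

## 6 Conclusions

Under the stated conditions, LWC's two main findings survive. Undersmoothing is unnecessary outside the one coordinate fixed by centering, and estimated principal components add $\mathcal B_1$ to the covariance. Both follow from a single linearization of the gradient, Lemma 5 below.

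## Appendix: Proofs

Adapting notation of Erdős et al. (2013), write $A\prec B$, or $A=O_\prec(B)$, if for each $\varepsilon>0$ the bound $|A|\le n^\varepsilon B$ holds with probability tending to one, simultaneously for all free indices and parameters. Thus $B_i\prec1$ for identically distributed $B_i$ with all moments finite.

The constant $C$ may change from line to line, and $\operatorname{av}$ means $n^{-1}\sum_{j=1}^n$. Except in A.6, $\delta=\Theta-\Theta_0$ lies in a small fixed ball. For a fixed basis, set $\Upsilon=0$.

Since $1/6<\lambda<1/4$, we can fix $c>0$ such that, for large $n$,

$$\max\{h^3,(nh^2)^{-1}\}\le n^{-1/2-10c}.\tag{5}$$

It follows that $n^{-1/2}\le h^2n^{-10c}$ and $h\le n^{-20c}$.

### A.1 Concentration and Kernel Weights

**LEMMA 1** *Let $\vartheta$ range over a bounded Euclidean set. For each $\vartheta$, let $\Xi_1,\dots,\Xi_n$ be independent given a $\sigma$-field $\mathcal G$, which may depend on $\vartheta$. Suppose $|\Xi_i|\le W_iB_i$, where $W_i$ is $\mathcal G$-measurable and each moment of $B_i$ is uniformly bounded. Suppose that $\Xi_i$, $W_i$ and $E(\Xi_i\mid\mathcal G)$ have Lipschitz constants $\prec n^C$ in $\vartheta$. Then*

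$$\sum_i\{\Xi_i-E(\Xi_i\mid\mathcal G)\}\prec\Big(\sum_iW_i^2\Big)^{1/2}+n^{-1},$$

*simultaneously for $O(n)$ such arrays.*

*Proof.* The Marcinkiewicz–Zygmund inequality states that $E|\sum x_i|^{2k}\le C_kE(\sum|x_i|^2)^k$ for independent centered $x_i$. Apply it given $\mathcal G$. By Jensen's inequality, the sum divided by $(\sum W_i^2)^{1/2}$ has $2k$-th moment at most $C_k\sum_iEB_i^{2k}=O(n)$. Markov's inequality with large $k$ gives the bound on any net of polynomial size. The Lipschitz condition extends it to all $\vartheta$. ∎

Write

$$u_i=\theta^TZ_{i1},\quad t_{ij}=\frac{u_i-u_j}h,\quad N_j=\sum_iK(t_{ij}),\quad \tau_j=N_j^{-1/2},\quad w_{i\cdot}=\sum_jw_{ij}.$$

Then $w_{ij}=K(t_{ij})/N_j$ and $\sum_iw_{ij}^2\le C\tau_j^2$. Since $N_j\ge K(0)$, the weights are $Cn/h$-Lipschitz in $\theta$.

Unless stated otherwise, we apply Lemma 1 with $\mathcal G=\sigma(u_1,\dots,u_n)$ and $\vartheta=(\Theta,a,b)$, where a nonrandom $(a,b)$ stands in for $(a_j,b_j)$. Conditional means are then given by $\bar F$, and (A2)–(A3) supply the hypotheses. Uniformity in $\vartheta$ lets us insert the fitted values afterwards.

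Set $\pi_j=\min\{1,h/f_\theta(u_j)\}$, except that $\pi_j=1$ within $2h$ of an endpoint of $I_\theta$. Call window $j$ *good* if $f_\theta(u_j)\ge hn^{-c}$.

**LEMMA 2** *With probability tending to one, uniformly in $\theta$:*

*(a) $w_{i\cdot}\le C$ and $\operatorname{av}\tau_j^2\le C/(nh)$.*

*(b) $\operatorname{av}\pi_j\le Ch$ and $|w_{j\cdot}-1|\le C\pi_j$. If $|\phi|,|\phi'|\le1$ on $[-1,1]$, then $|\sum_iw_{ij}\phi(t_{ij})-\int K\phi|\le C\pi_j$.*

*(c) All but a fraction $Chn^{-c}$ of the windows are good. In a good window, $\sum_iw_{ij}(x_1+x_2t_{ij})^2\ge C^{-1}n^{-4c}|x|^2$ for all $x\in\mathbb R^2$.*

*Proof.* (a) Cut $I_\theta$ into $O(1/h)$ cells so short that $K(t_{ij})\ge K(0)/2$ within each cell. The sum of $1/N_j$ over a cell is at most $2/K(0)$. A window meets $O(1)$ cells, so both bounds follow.

For the rest we use the theorem of Vapnik and Chervonenkis (1971): empirical and true probabilities of slabs in $\mathbb R^d$ differ uniformly by $O_p\{(\log n/n)^{1/2}\}$. By (5), this is $o_p(h^2n^{-2c})$.

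(b) A cell of length $h$ on which $\min f_\theta=y$ holds a fraction at most $Ch(y+h)$ of the sample. It contributes $O(h^2)$ to $\operatorname{av}\pi_j$, except for $O(1)$ end cells, which contribute $O(h)$. This proves the first bound.

At distance at least $h$ from the endpoints, integration by parts gives

$$(nh)^{-1}\sum_i(K\phi)(t_{ij})=f_\theta(u_j)\int K\phi+O(h).$$

When $\pi_j$ is small, it follows that $N_l=nhf_\theta(u_j)\{1+O(\pi_j)\}$ for all $l$ with $|u_l-u_j|\le h$. Taking ratios proves the other two bounds. When $\pi_j$ is not small, they are trivial.

(c) Use cells of length $hn^{-c}$. A cell containing the center of a window that is not good holds a fraction at most $Ch^2n^{-2c}$ of the sample. There are $O(n^c/h)$ cells, which gives the first claim.

Next to a good $u_j$ lies an interval of length $C^{-1}hn^{-c}$ on which $f_\theta\ge f_\theta(u_j)/2$. Since $N_j\le Cnhn^cf_\theta(u_j)$, each outer third of this interval has weight at least $C^{-1}n^{-2c}$. The two thirds are $C^{-1}n^{-c}$ apart on the $t$ scale. Hence $|x_1+x_2t|\ge C^{-1}n^{-c}|x|$ throughout at least one of them. ∎

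### A.2 Estimated Scores

**LEMMA 3** *Under (C), $\hat\xi_i-\xi_i\prec n^{-1/2}$ and, uniformly in $i$,*

$$\hat\xi_{ik}-\xi_{ik}=\Big\langle X_i,\ n^{-1}\sum_l\xi_{lk}L_kX_l\Big\rangle+o_p(n^{-1/2}).$$

*Proof.* The normalized $2\times2$ design matrices of the curve smoothers have expectations bounded above and below. Since $mh_X\ge C^{-1}n^{4\kappa/5}$, Bernstein's inequality on a polynomial grid gives the same bounds for the matrices themselves, for all curves and times, with probability tending to one.

On that event the smoothing weights have absolute sum $O(1)$ and sum of squares $O\{(mh_X)^{-1}\}$. They also reproduce linear functions. Taylor's theorem for the bias and the moment inequality in Lemma 1 for the noise give

$$\|\tilde X_i-X_i\|\prec h_X^2+(mh_X)^{-1/2}\prec n^{-2\kappa/5},\qquad 2\kappa/5>1/2.$$

Thus, in Hilbert–Schmidt norm,

$$\tilde R-R=n^{-1}\sum_l(X_l\otimes X_l-R)+O_\prec(n^{-2\kappa/5})=O_p(n^{-1/2}).$$

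Weyl's inequality gives $|\hat\omega_k-\omega_k|\le\|\tilde R-R\|$. Apply $L_k$ to the identity

$$(\omega_k-R)\hat\psi_k=(\tilde R-R)\hat\psi_k-(\hat\omega_k-\omega_k)\hat\psi_k .$$

This shows that the part of $\hat\psi_k$ orthogonal to $\psi_k$ is $O_p(n^{-1/2})$, so $\langle\hat\psi_k,\psi_k\rangle=1+O_p(n^{-1})$. Substituting back gives $\hat\psi_k-\psi_k=L_k(\tilde R-R)\psi_k+O_p(n^{-1})$. Since $L_kR\psi_k=0$ and $\|X_i\|\prec1$, both claims follow. ∎

### A.3 Size of the Local Errors

Let $e=(\alpha_2,0,0)$, so that $e^TT=\zeta$, and put $\ell=e^T\bar F$. At $\Theta_0$, for $u$ in the support of $\mathcal U$,

$$\ell(a,u)=E[\{\mu(\eta)-\mu(x)\}\rho_1(x)\zeta_0\mid\mathcal U=u],\qquad x=\eta+\{a-S_0(u)\}\zeta_0.$$

Because $\mu'\rho_1=\rho_2>0$, this has the strict sign of $S_0(u)-a$. Its slope at the root is $-v(u)<0$.

By compactness and the implicit function theorem, $\ell$ has a $C^2$ root $s(u)=s(u;\Theta)$ for $\Theta$ near $\Theta_0$ and $u$ near that support. On the bounded range of $a$ that we use,

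$$\{a-s(u)\}\,\ell(a,u)\le-C^{-1}\{a-s(u)\}^2.\tag{6}$$

At $\Theta_0$, $s$ and its first two derivatives agree with those of $S_0$ on the support, which has no isolated points.

Write $s_i=s(u_i)$ and $s_i'=s'(u_i)$. Define a scalar $v_i\ge C^{-1}$ and a vector $\nu_i$ by

$$\partial_a\bar F(s_i,u_i)=-v_i\nu_i,\qquad e^T\nu_i=1.$$

Both are $C^1$ functions of $(u_i,\Theta)$. Also $\bar F(s_i,u_i)=O(|\delta|)$, since it vanishes at $\Theta_0$.

For the local fits at $\Theta$, set

$$
\begin{gathered}
a_{ij}=a_j+b_j(u_i-u_j),\qquad x_j=\big(a_j-s_j,\ h(b_j-s_j')\big),\\
r_j=h^2+\tau_j,\qquad \chi_j=|x_j|+r_j,\qquad \chi_j^*=\min(1,\chi_j/h).
\end{gathered}
$$

Within window $j$, we have $|a_{ij}-s_i|\le C\chi_j$ and $|a_{ij}-s_i|+|b_j-s_i'|+h\le C\chi_j^*$. A hat on $F$, $T$ or $\zeta$ means that $\hat\xi$ replaces $\xi$. By Lemma 3, $\hat F_i-F_i\prec n^{-1/2}$.

**LEMMA 4** *We have $\chi_j\prec h+\tau_j$, and*

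$$\operatorname{av}\chi_j^*\prec n^{-c},\qquad \operatorname{av}\{(h+\tau_j)\chi_j+\tau_j\chi_j^*\}\prec n^{-1/2-c/2},\qquad \operatorname{av}\pi_j\chi_j\prec h^2n^{-c}.$$

*Proof.* Put $p_i=(1,t_{ij})^Tx_j$. The fit is at least as good as the feasible point $(s_j,s_j')$, so

$$0\le\int_0^1\sum_iw_{ij}\,p_i\,e^T\hat F_i\{s_j+s_j'(u_i-u_j)+yp_i\}\,dy.$$

By Lemma 1, replacing $e^T\hat F_i\{\cdots\}$ by $\ell(s_i+yp_i,u_i)$ costs $O_\prec(r_j|x_j|)$. Then (6) gives

$$\sum_iw_{ij}p_i^2\prec r_j|x_j|.$$

The second coordinate of $x_j$ is $O(h)$ by (2). Hence $|x_j|^2\prec r_j|x_j|+h^2$, which proves the first claim. In good windows, Lemma 2(c) improves this to $\chi_j\prec n^{4c}r_j$.

Let $r=h^2+(nh)^{-1/2}$. By Lemma 2 and the Cauchy–Schwarz inequality, the contributions to the three averages are $O_\prec$ of the following.

| Average | Good windows | Other windows |
|---|---|---|
| First | $n^{4c}r/h$ | $hn^{-c}$ |
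| Second | $n^{4c}r^2/h$ | $h^3n^{-c}+n^{-1/2-c/2}$ |
| Third | $n^{4c}h^{1/2}r$ | $h^2n^{-c}+n^{-1/2-c/2}$ |

Now apply (5). ∎

### A.4 The Gradient and the Hessian

Let $G$ and $-\mathcal H$ be the gradient and Hessian used in step 2 of the sweep. Put $\mathcal N=n^{-1}\sum_i(\epsilon_i\tilde D_i+\Upsilon_i)$.

**LEMMA 5** *For any $\delta_n\to0$, uniformly over $|\delta|\le\delta_n$,*

$$G=\mathcal N-\mathcal A\delta+o_p(n^{-1/2}+|\delta|),\qquad \mathcal H=\mathcal V+o_p(1).$$

*Proof.* Let $\Lambda(a,b)$ be the matrix that maps $(x,z,z')$ to $(x,ax,z,bz')$. The gradient of the $(i,j)$ linear predictor is

$$D_{ij}=\Lambda(a_{ij},b_j)\hat T_i-\hat\zeta_i\,(0,0,0,b_jZ_{j1}).$$

*Step 1: Projection.* We have

$$\sum_iw_{ij}e^T\hat F_i(a_{ij})\prec\chi_j^2.\tag{7}$$

Indeed, the sum is zero when $a_j$ is interior to its range, and otherwise $\chi_j\ge C^{-1}$. At this cost we may add to $D_{ij}$ the product of $\hat\zeta_i$ and any bounded vector free of $i$. By Lemma 4,

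$$G=\operatorname{av}\sum_iw_{ij}\Gamma_{ij}\hat F_i(a_{ij})+o_p(n^{-1/2}),\qquad \Gamma_{ij}=\Lambda(a_{ij},b_j)-\Lambda(a_j,b_j)\nu_je^T.$$

Put $\Gamma_i=\Lambda(s_i,s_i')(I-\nu_ie^T)$. At $\Theta_0$, $\Gamma_iT_i=\tilde D_i$. Within window $j$,

$$\Gamma_{ij}\nu_i=O(h),\qquad \Gamma_{ij}-\Gamma_i=O(\chi_j^*).\tag{8}$$

Steps 2 and 3 treat the sum with $F_i$ in place of $\hat F_i$, and Step 4 treats the difference.

*Step 2: Removing the local fits.* Lemma 1 and Taylor's theorem for $\bar F$ give

$$\sum_iw_{ij}\Gamma_{ij}\{F_i(a_{ij})-F_i(s_i)\}=-\sum_iw_{ij}v_i\Gamma_{ij}\nu_i(a_{ij}-s_i)+O_\prec(\chi_j^2+\tau_j\chi_j).\tag{9}$$

By (8), this is $O_\prec\{(h+\tau_j)\chi_j\}$. Lemma 1 also gives

$$\sum_iw_{ij}(\Gamma_{ij}-\Gamma_i)F_i(s_i)\prec\chi_j^*(|\delta|+\tau_j).$$

By Lemma 4, both have average $o_p(n^{-1/2}+|\delta|)$. We are left with $n^{-1}\sum_iw_{i\cdot}\Psi_i(\Theta)$, where the $\Psi_i(\Theta)=\Gamma_iF_i(s_i)$ are i.i.d.

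*Step 3: The leading term.* Lemmas 1 and 2(b) give

$$n^{-1}\sum_i(w_{i\cdot}-1)\Psi_i(\Theta)\prec h|\delta|+(h/n)^{1/2}.$$

The function $\Psi_i$ is $C^1$, and its derivative has an envelope with all moments finite. Lemma 1 with trivial $\mathcal G$ therefore gives

$$n^{-1}\sum_i\Psi_i(\Theta)=n^{-1}\sum_i\epsilon_i\tilde D_i+E\Psi(\Theta)+O_\prec(n^{-1/2}|\delta|+n^{-1}).$$

Differentiate $E\Psi$ at $\Theta_0$, where it vanishes. Terms with the factor $\epsilon$ have mean zero. By (3), the derivative is

$$-E\{\rho_2(\eta)\tilde D(D+\zeta_0\partial_\Theta s)^T\}=-\mathcal A.$$

Thus $E\Psi(\Theta)=-\mathcal A\delta+o(|\delta|)$.

*Step 4: Estimated scores.* We have $\hat F_i-F_i=\partial_\xi F_i\,(\hat\xi_i-\xi_i)+O_\prec(n^{-1})$. By (8) and Lemmas 2–4, its contribution to $G$ is

$$n^{-1}\sum_i\sum_k\big[\Gamma_i\,\partial_{\xi_k}F_i(s_i)\big]_{\Theta=\Theta_0}(\hat\xi_{ik}-\xi_{ik})+O_\prec\{n^{-1/2}(n^{-c}+|\delta|)\}.$$

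The bracket equals $q'(\eta_i,Y_i)\gamma_{ik}\tilde D_i$ plus $\epsilon_i$ times a function of $Z_i$. By the law of large numbers in $L^2(\mathcal T)$, the average of the bracket times $X_i$ tends to $-J_k$. Lemma 3 now turns the contribution into $n^{-1}\sum_l\Upsilon_l+o_p(n^{-1/2}+|\delta|)$. This proves the formula for $G$.

*Step 5: The Hessian.* Let $q_i$ and $q_i'$ be the values of $q$ and $q'$ at $(\alpha_1^T\xi_i+s_i\zeta_i+\beta^TZ_i,\,Y_i)$. Up to $O_\prec(\chi_j^*)$, these replace the values at the fitted predictor, and

$$D_{ij}=\Gamma_iT_i+\zeta_i\mathbf k_j,\qquad \mathbf k_j=\Lambda(s_j,s_j')\nu_j-(0,0,0,s_j'Z_{j1}).$$

Given $u_i$, the variables $q_i'\zeta_i\Gamma_iT_i$ and $q_i'\zeta_i^2$ have means $0$ and $-v_i$. By Lemmas 1, 2 and 4, the part of $\mathcal H$ involving $q'$ is

$$-n^{-1}\sum_iq_i'(\Gamma_iT_i)^{\otimes2}+\operatorname{av}v_j\mathbf k_j^{\otimes2}+o_p(1).$$

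These are i.i.d. averages, Lipschitz in $\Theta$ with integrable constants. They converge to (4).

The part involving $q$ lies in the $(\alpha_2,\theta)$ block and its transpose. Up to sign and $o_p(1)$, it is

$$n^{-1}\sum_is_i'q_i\xi_iZ_{i1}^T-\operatorname{av}s_j'\Big(\sum_iw_{ij}q_i\xi_i\Big)Z_{j1}^T.$$

The first average tends to zero because $E(\epsilon\mid X,Z)=0$. The inner sum in the second is $O(|\delta|)+O_\prec(\tau_j)$ by Lemma 1. ∎

### A.5 Proof of the Limit Laws in Theorems 2 and 3

*The iteration.* Shifting the frozen intercepts by $t$ reparametrizes $\mathcal Q$ by the linear map $\alpha_1\mapsto\alpha_1+t\alpha_2$. Newton steps commute with this map, so the sweep is well defined modulo shifts. We may therefore postpone centering and represent each iterate on

$$\mathcal M=\{\Theta:\ |\alpha_2|=|\theta|=1,\ \alpha_{20}^T(\alpha_1-\alpha_{10})=0\}.$$

By (A5), the tangent space of $\mathcal M$ at $\Theta_0$ is the range of $\mathcal A$. The map that normalizes and shifts a point onto $\mathcal M$ has as its derivative the orthogonal projection $\Pi$ onto that range.

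In (4), $\mathbf k^T\mathbf n_1=1$, $\mathbf k^T\mathbf n_2=S_0(\mathcal U)$ and $\mathbf k^T\mathbf n_3=0$. Since $S_0(\mathcal U)$ is not constant, $\mathbf n_3$ spans the null space of $\mathcal V$. The restricted inverse of $\mathcal H$ in the Newton step thus tends to $\mathcal V^-$. By Lemma 5, a sweep maps $\delta$ to

$$\Pi\{\delta+\mathcal V^-(\mathcal N-\mathcal A\delta)\}+o_p(n^{-1/2}+|\delta|).$$

Put $y=\mathcal A^{1/2}(\delta-\mathcal A^-\mathcal N)$. The vector $\mathcal N$ is $O_p(n^{-1/2})$ and lies in the range of $\mathcal A$. Hence $|\delta|\le C|y|+O_p(n^{-1/2})$ on $\mathcal M$ near $\Theta_0$, and the sweep maps $y$ to

$$(I-\mathcal A^{1/2}\mathcal V^-\mathcal A^{1/2})y+o_p(n^{-1/2}+|y|).$$

Since $\mathcal A\le\mathcal V$, this matrix has eigenvalues in $[0,1)$ on the range of $\mathcal A$.

Choose $\delta_n\to0$ so slowly that $n^{-1/2}$ and the initial error are $o_p(\delta_n)$. The remainder is uniform on $|\delta|\le\delta_n$. By induction, with probability tending to one, the iterates stay in that ball and after $t$ sweeps satisfy $|y|\le C\varrho^t+o_p(n^{-1/2})$, uniformly in $t$, for a fixed $\varrho<1$. At the output, therefore,

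$$\delta=\mathcal A^-\mathcal N+o_p(n^{-1/2}).\tag{10}$$

The variable $\Upsilon$ is a function of $X$, so it is uncorrelated with $\epsilon\tilde D$. Thus $\sqrt n\,\mathcal N\to\text{Normal}(0,\mathcal B+\mathcal B_1)$.

*The intercepts.* Let $s_h(u)=\int K(t)s(u+ht)\,dt$. Lemma 2(b), applied to $\{a_j+b_jht-s(u_j+ht)\}/(C\chi_j)$, gives

$$\sum_iw_{ij}(a_{ij}-s_i)=a_j-s_h(u_j)+O(\pi_j\chi_j).$$

Equation (9) also holds with $e^T$ in place of $\Gamma_{ij}$. Combining it with (7) and $v_i=v_j+O(h)$ yields

$$a_j-s_h(u_j)=v_j^{-1}\sum_iw_{ij}e^TF_i(s_i)+O_\prec\{(h+\tau_j+\pi_j)\chi_j+n^{-1/2}\}.\tag{11}$$

*Parts (i) and (iii).* Average (11) over $j$. The $e^TF_i(s_i)$ are conditionally centered and $\sum_jw_{ij}/v_j\le C$. So the leading term has average $O_\prec(n^{-1/2})$ by Lemma 1. The remainder has average $o_p(h^2)$ by Lemma 4.

Moreover, $\operatorname{av}s_j=O_p(n^{-1/2})$ by (10) and $ES_0(\mathcal U)=0$. Expanding $s_h$ gives

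$$\bar a=\tfrac12h^2\sigma_K^2ES_0''(\mathcal U)+o_p(h^2).$$

The final shift adds $\bar a\hat\alpha_2$ to $\alpha_1$. Consequently

$$\Delta_n=\bar a\,\alpha_{20}^T\hat\alpha_2=\bar a+O_p(n^{-1}),\qquad \hat\Theta-\Theta_0-\Delta_n\mathbf n_1=\delta+o_p(n^{-1/2}).$$

With (10), this proves (i), (iii) and the root-$n$ limit in Theorem 3.

*Part (ii).* Let $j$ label the extra window centered at $u$. Weak convergence and (A1) give $f_\theta(u)\to f_{\theta_0}(u)$ as $\theta\to\theta_0$. Hence this window is good, $\pi_j=O(h)$, and $N_j/(nh)\to f_{\theta_0}(u)$ in probability. The single-window bounds above apply to it unchanged. By (5), (10) and (11),

$$a(u)-S_h(u)=\frac1{v_jN_j}\sum_iK\Big(\frac{u_i-u}h\Big)\epsilon_i\zeta_{0i}+O_\prec(n^{-1/2}),$$

and $v_j\to v(u)$ in probability.

Replacing $u_i$ by $\mathcal U_i$ changes $O_p(nh)$ kernel values, each by $O(|\delta|/h)$. By Lemma 1, conditioning on all covariates, the sum changes by $o_p\{(nh)^{1/2}\}$.

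The new summands are i.i.d. and centered, with variance $h\{\sigma_Y^2v(u)f_{\theta_0}(u)\int K^2+o(1)\}$. Their fourth moment is $O(h^{1/2})$ by the Cauchy–Schwarz inequality. Lyapunov's condition holds because $nh^{3/2}\to\infty$. Since $\hat S(u)+\Delta_n=a(u)+O_p(n^{-1})$, part (ii) follows. ∎

### A.6 Consistency of Stage 1

This proves Theorem 1 and the last assertion of Theorem 3. Here $w_{ij}$ and $\tau_j$ refer to the kernel $H$. The proof of Lemma 2(a), with cubes as cells, gives $\operatorname{av}\tau_j^2\le C/(nh_1^d)$.

For any candidate parameters, let $x_{ij}$ be the linear predictor in $\mathcal Q$, and put $\mathcal E_j=\sum_iw_{ij}(x_{ij}-\eta_i)^2$. We have

$$Q\{\mu(x),Y_i\}-Q\{\mu(\eta_i),Y_i\}=\{Y_i-\mu(\eta_i)\}\int_{\eta_i}^x\rho_1(t)\,dt-\int_{\eta_i}^x\{\mu(t)-\mu(\eta_i)\}\rho_1(t)\,dt.$$

At $x=x_{ij}$, the last integral and $(x-\eta_i)^2$ are each $O_\prec$ of the other, by (B). Apply Lemma 1 given everything except the responses, on the event $\max_i|\hat\xi_i-\xi_i|\le1$. It bounds the weighted sum of the first term by $O_\prec(\tau_j\mathcal E_j^{1/2}+n^{-1})$.

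At $\Theta_0$, with $a_j=S_0(\mathcal U_j)$ and $b_j=S_0'(\mathcal U_j)$, we have $\mathcal E_j\prec h_1^4+n^{-1}$. Comparison with this candidate shows that the maximizer satisfies

$$\operatorname{av}\mathcal E_j\prec h_1^4+(nh_1^d)^{-1},\qquad\text{so}\qquad \operatorname{av}\mathcal E_j=o_p(h_1^2).$$

Up to $O_\prec(h_1^2+n^{-1/2})$, the difference $x_{ij}-\eta_i$ is a linear form in $(1,Z_{ij}/h_1)\otimes(1,\xi_i,Z_{i2})$. For fixed $j$, the weighted Gram matrix of these regressors converges in probability to

$$\operatorname{diag}\Big(1,\int z^{\otimes2}H(z)\,dz\Big)\otimes E\{(1,\xi,Z_2)^{\otimes2}\mid Z_1=Z_{j1}\},$$

by Lebesgue's differentiation theorem and Chebyshev's inequality. This limit is almost surely positive definite by (B).

Now use exchangeability, (A5) and Markov's inequality. With probability arbitrarily close to one, for a suitable $C$, some window has Gram matrix at least $C^{-1}I$, $|S_0'(\mathcal U_j)|\ge C^{-1}$ and $\mathcal E_j\le Cn^{-1}\sum_l\mathcal E_l$. In that window all coefficients of the linear form are $o_p(h_1)$. Reading them off gives

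$$b_j\alpha_2\theta^T-S_0'(\mathcal U_j)\alpha_{20}\theta_0^T\to0,\qquad \alpha_1+a_j\alpha_2-\alpha_{10}-S_0(\mathcal U_j)\alpha_{20}\to0,\qquad \beta\to\beta_0$$

in probability. The first relation gives consistency of $\alpha_2$ and $\theta$ once signs are aligned. The second then gives consistency of $\alpha_1$ up to a shift. ∎
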